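\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Dproj}{\Delta_K^{\mathrm{proj}}}
\DeclareMathOperator{\Tr}{Tr}

\title{SCMO by Small Balls: An Elementary Proof of the\\
Projection-First Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

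\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem of Cheung and Qiu for
SCMO, a particle method that minimizes a functional of a probability measure on
a Hilbert space. The theorem bounds the optimality gap of the $N$-particle value
by particle, projection, and regularization errors. The original proof passes
through a mean-field control problem and uses a verification theorem, a
comparison diffusion, the F\"ollmer drift, and relative entropy.

Our proof uses no stochastic calculus, control theory, or entropy. The maximum
principle for the heat equation allows $N$ to be replaced by an arbitrarily
large number of particles. For that many particles, the bound follows by
restricting a Gaussian integral to a single ball. We obtain the full theorem
under fewer assumptions and with an explicit constant. The same ball estimate
shows that, for upper semicontinuous objectives bounded below, the particle
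value converges to the infimum with no relation imposed among the dimension, the
particle number, and the temperature.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the desired output of an optimizer is a population of functions or
trajectories, the unknown is a law on a separable Hilbert space $\cH$, and the
quantity to be approximated is
\[
    \cV_0:=\inf_{\mu\in\cP_2(\cH)}G(\mu).
\]
The Stochastic Control Measure Optimizer (SCMO) of \citet{cheung2026scmo}
approaches this problem with $N$ particles in a $K$-dimensional subspace at
temperature $\varepsilon$. Their main convergence result is the
\emph{projection-first bound} (their Theorem~4.2, restated as Theorem~B.7). It
estimates $a_N-\cV_0$, where $a_N$ is the value per particle.

Their proof compares $a_N$ with a solution $V$ of the Master equation, verifies
that $V$ is the value of a mean-field control problem, and then constructs a
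cheap control. The last two steps can be avoided. The comparison with $V$ holds
for \emph{every} particle number, so using it twice eliminates $V$:
\begin{equation}
\label{eq:two-sizes}
    a_N\le a_n+\frac{L_{\varepsilon,K}}{2N}+\frac{L_{\varepsilon,K}}{2n}
    \qquad\text{for all }n\ge1.
\end{equation}
Here $L_{\varepsilon,K}$ is the constant in the statement of their theorem. Now
$e^{-na_n/\varepsilon}$ is an explicit Gaussian integral, and for large $n$ we
can place the $n$ particles so that they reproduce the projected minimizer. We
keep only a ball around this configuration. The oscillation of $G$ on the ball,
the Gaussian density at its center, and its volume give the three remaining
terms of the bound.

\paragraph{Our Contributions.}
\textbf{(i) An elementary proof at full strength:} we prove the projection-first
bound (Theorem~\ref{thm:main}) from a one-line Gaussian inequality and the
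maximum principle, both of which are also proved here. The entire argument is
Appendices~\ref{app:ball}--\ref{app:main}.
\textbf{(ii) Fewer assumptions:} the regularity needed to solve controlled
diffusions is dropped, and the constant is explicit.
\textbf{(iii) Consequences:} the Gaussian inequality also gives convergence
along every parameter sequence (Theorem~\ref{thm:qualitative}). For
completeness, we deduce the implementation bound of Cheung and Qiu as well
(Corollary~\ref{cor:rollout}). Neither consequence is used in the main proof.

\section{Related Work}

\paragraph{Closest precursor.}
Theorem~\ref{thm:main} is due to \citet{cheung2026scmo}, who extend a
finite-dimensional result of \citet{qiu2026stochastic}. Both papers argue
through mean-field control and relative entropy, and we know of no other proof.
We keep their residual computation \eqref{eq:residual}, their use of the
projected minimizer, and their length scale $\varepsilon^{1/\alpha}$.
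Restricting an integral to a ball is the usual lower bound in Laplace's method.
Cheung and Qiu use it for their qualitative theorem, where only positivity of
the ball's probability matters. Our observation is that, combined with
\eqref{eq:two-sizes}, it gives their quantitative theorem too.

\paragraph{Particle approximation of mean-field control.}
It is well known that a smooth solution of a Master equation nearly solves the
particle equation, which yields the rate $1/N$. See \citet{germain2022rate} and
the comparison argument outlined by
\citet[Section~1.3]{cardaliaguet2023algebraic}; the idea goes back to
\citet{cardaliaguet2019master}. We carry out this comparison after the
Cole--Hopf transform, where it reduces to Tychonoff's maximum principle
\citep[Section~7.1]{john1982pde}. Viewing a mean-field control value as a limit
of exponential integrals is familiar from large deviations
\citep{budhiraja2012large,backhoff2020nonexponential}. We use no result of that
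theory, since we never need a variational formula for the limit.

\paragraph{Gaussian measures of shifted sets.}
The lower bound for the Gaussian measure of a translated symmetric set, and its
proof by symmetrization, are classical and usually credited to Borell. See
\citet{kuelbs1994shifted} and \citet[Section~5]{vaart2008rkhs}.
Inequality~\eqref{eq:shift} is this bound combined with a dilation.

\section{SCMO: Particle value and Cole--Hopf transform}
\label{sec:setting}

Write $\cW_2$ for the Wasserstein distance on $\cP_2(\cH)$ and
$M_2(\mu):=\int\|x\|^2\mu(dx)$. Throughout, $G:\cP_2(\cH)\to\bR$ is Borel and
bounded below. Let $Q$ be a trace-class covariance with an orthonormal
eigenbasis $(e_j)$ and eigenvalues $\lambda_j>0$. Let $\Pi_K$ be the orthogonal
projection onto $\cH_K:=\operatorname{span}\{e_1,\dots,e_K\}$, and let $Q_K$ be
the restriction of $Q$ to $\cH_K$. Laws on $\cH_K$ are regarded as laws on
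$\cH$. We fix $x_0\in\cH$ and write $\Pi_K\x_0:=(\Pi_Kx_0,\dots,\Pi_Kx_0)$.

For $\x\in(\cH_K)^n$, put $\mu^n_\x:=\frac1n\sum_i\delta_{x_i}$, and let
$\gamma_n:=\mathcal N(0,Q_K)^{\otimes n}$. The projected particle value
\citep[Section~4.2]{cheung2026scmo} and its normalization are
\begin{equation}
\label{eq:value}
    v_\varepsilon^{K,n}(t,\x)
    :=-\varepsilon\log\int
      \exp\Bigl(-\frac n\varepsilon
      G\bigl(\mu^n_{\x+\sqrt{1-t}\,\y}\bigr)\Bigr)\gamma_n(d\y),
    \qquad
    a_n:=\frac1n v_\varepsilon^{K,n}(0,\Pi_K\x_0).
\end{equation}
Since $G\ge\cV_0$, we always have $a_n\ge\cV_0$.

We identify $(\cH_K)^n$ with $\bR^d$, $d=nK$, through the coordinates
$\langle x_i,e_j\rangle/\sqrt{\lambda_j}$. Then $\gamma_n$ is the standard
Gaussian measure, and the Euclidean norm, gradient, and Laplacian satisfy
\[
    |\x|^2=\sum_i\|Q_K^{-1/2}x_i\|^2,\qquad
    |\nabla w|^2=\sum_i\|Q_K^{1/2}D_{x_i}w\|^2,\qquad
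    \Delta w=\sum_i\Tr(Q_KD^2_{x_i}w).
\]
Call a function \emph{classical} if it is continuous on $[0,1]\times\bR^d$ and,
for $t<1$, differentiable once in $t$ and twice in $\x$. Set
\[
    \cA w:=\partial_tw+\tfrac12\Delta w,
    \qquad
    \cF w:=\cA w-\tfrac1{2\varepsilon}|\nabla w|^2 .
\]
The \emph{particle HJB equation} is $\cF w=0$ with $w(1,\x)=nG(\mu^n_\x)$. For
any classical $w$, the chain rule gives the Cole--Hopf identity
\begin{equation}
\label{eq:cole-hopf}
    \cA\bigl(e^{-w/\varepsilon}\bigr)
    =-\varepsilon^{-1}e^{-w/\varepsilon}\,\cF w .
\end{equation}

\section{Convergence Analysis}
\label{sec:convergence}

\subsection{Qualitative convergence}

We begin with a by-product that needs no differentiability.

\begin{thm}[Convergence along every parameter sequence]
\label{thm:qualitative}
If $G$ is upper semicontinuous for $\cW_2$, then
$N^{-1}v_\varepsilon^{K,N}(0,\Pi_K\x_0)\to\cV_0$ as $K,N\to\infty$ and
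$\varepsilon\downarrow0$, at arbitrary relative rates.
\end{thm}

\citet[Theorem~4.1 and Corollary~B.2]{cheung2026scmo} obtain convergence along
\emph{some} sequence, for a class of objectives containing these. The proof of
Theorem~\ref{thm:qualitative} is in Appendix~\ref{app:qualitative}.

\subsection{Projection-first quantitative bound}

Fix $K\ge1$ and $\varepsilon\in(0,1]$.

\begin{ass}[Minimizer and H\"older continuity]
\label{ass:holder}
There is $\mu^\star\in\cP_2(\cH)$ with $G(\mu^\star)=\cV_0$. For some
$\alpha\in(0,1]$ and $L_G<\infty$, and all $\mu,\nu\in\cP_2(\cH)$,
\[
    |G(\mu)-G(\nu)|\le
    L_G\bigl(1+\cW_2(\mu,\nu)+M_2(\mu)+M_2(\nu)\bigr)\cW_2(\mu,\nu)^\alpha .
\]
\end{ass}

With $X\sim\mu^\star$, set
\[
    \Dproj:=\E\|(I-\Pi_K)X\|^2,
    \qquad
    D^2_{CM,K}(\mu^\star):=\sum_{j=1}^K
    \frac{\E\langle X-x_0,e_j\rangle^2}{\lambda_j}.
\]

\begin{ass}[Projected Master equation]
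\label{ass:master}
There is a continuous $V:[0,1]\times\cP_2(\cH_K)\to\bR$ with $V(1,\cdot)=G$
whose derivatives $\partial_tV$, $\partial_\mu V$, $\partial_x\partial_\mu V$,
$\partial^2_{\mu\mu}V$ exist in the classical Lions sense for $t<1$. For some
finite $C_{\varepsilon,K}$, $L_{\varepsilon,K}$, and all $t<1$, $\nu$, and $x$,
\begin{gather}
\label{eq:master}
    \partial_tV(t,\nu)+\int\Bigl[
    \tfrac12\Tr\bigl(Q_K\partial_x\partial_\mu V(t,\nu)(y)\bigr)
    -\tfrac1{2\varepsilon}\|Q_K^{1/2}\partial_\mu V(t,\nu)(y)\|^2
    \Bigr]\nu(dy)=0,\\
\label{eq:growth}
    \|\partial_\mu V(t,\nu)(x)\|
    \le C_{\varepsilon,K}\bigl(1+\|x\|+M_2(\nu)^{1/2}\bigr),\\
\label{eq:L}
    \Bigl|\int\Tr\bigl(Q_K\partial^2_{\mu\mu}V(t,\nu)(y)(y)\bigr)\nu(dy)\Bigr|
    \le L_{\varepsilon,K}.
\end{gather}
\end{ass}

As in \citet{cheung2026scmo}, the classical Lions sense includes the rule for
differentiating along empirical measures
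\citep[Propositions~5.35 and~5.91]{carmona2018probabilistic}: the function
$w(t,\x)=nV(t,\mu^n_\x)$ is classical, and
\begin{equation}
\label{eq:chain}
    D_{x_i}w=\partial_\mu V(t,\mu^n_\x)(x_i),\qquad
    D^2_{x_i}w=\partial_x\partial_\mu V(t,\mu^n_\x)(x_i)
    +\tfrac1n\partial^2_{\mu\mu}V(t,\mu^n_\x)(x_i)(x_i).
\end{equation}
We use no other fact about Lions derivatives.

\begin{thm}[Projection-first bound of Cheung and Qiu]
\label{thm:main}
Under Assumptions~\ref{ass:holder} and~\ref{ass:master}, for every $N\ge1$,
\begin{equation}
\label{eq:main}
\begin{aligned}
    0\le\frac1Nv_\varepsilon^{K,N}(0,\Pi_K\x_0)-\cV_0
    \le{}&\frac{L_{\varepsilon,K}}{2N}
    +C_*\bigl(\varepsilon^{2/\alpha}\Tr(Q)+\Dproj\bigr)^{\alpha/2}\\
    &+\frac\varepsilon2D^2_{CM,K}(\mu^\star)
    +\frac{\varepsilon K}{\alpha}\log\frac1\varepsilon ,
\end{aligned}
\end{equation}
where $C_*:=2L_G(1+2\kappa+10\kappa^2)$ and
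$\kappa:=(M_2(\mu^\star)+\Tr(Q))^{1/2}$ do not depend on $K,N,\varepsilon$.
Moreover, every classical solution of the $N$-particle HJB equation whose
gradient grows at most linearly, uniformly in $t<1$, equals
$v_\varepsilon^{K,N}$.
\end{thm}

\begin{rmk}[Comparison of hypotheses]
Assumption~\ref{ass:holder} is Assumption~B.4 of \citet{cheung2026scmo}, and
Assumption~\ref{ass:master} is part of their Assumption~B.2. We do not need
their local Lipschitz bounds on $\partial_\mu V$ and $Dv_\varepsilon^{K,N}$, or
their growth bound on $\partial_x\partial_\mu V$. We do not assume that $V$ is a
value function. They state the theorem for a classical HJB solution with a
linearly growing gradient (their Assumption~B.3), and the last sentence of
Theorem~\ref{thm:main} covers that formulation.
\end{rmk}

The proof is in Appendices~\ref{app:ball}--\ref{app:main}.
Table~\ref{tab:comparison} shows what becomes of each part of the original
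argument.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbers in the first column refer to
\citet{cheung2026scmo}.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Step & Original proof & Present proof\\
\midrule
Lemma B.4
& It\^o formula along flows of laws; well-posedness and admissibility of a
McKean--Vlasov feedback
& Not needed\\
\addlinespace
Theorem B.5
& Residual \eqref{eq:residual}; comparison diffusion, its moment bounds, and a
localized It\^o formula
& Residual \eqref{eq:residual}; maximum principle for the heat equation\\
\addlinespace
Theorem B.6
& F\"ollmer drift; data processing, chain rule, and Gaussian formula for
relative entropy
& Gaussian measure of one ball, centered at an i.i.d.\ sample\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Finite-candidate implementation with nonmatched covariance}

Theorem~4.3 of \citet{cheung2026scmo} transfers \eqref{eq:main} to the discrete
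algorithm. We recall it, letting $Q$ denote the proposal covariance and
$\alpha_0Q$ the execution covariance. Put $v=v_\varepsilon^{K,N}$,
$b_i=-\varepsilon^{-1}Q_KD_{x_i}v$, $h=1/M$, and $t_m=mh$. With independent
$Z_m\sim\gamma_N$, define
\[
    \mathbf X_0=\Pi_K\x_0,\qquad
    \mathbf X_{m+1}=\mathbf X_m+h\,b(t_m,\mathbf X_m)+\sqrt{\alpha_0h}\,Z_{m+1}.
\]
Let $\Phi_\beta(t,\x):=\E\,v(t+h,\x+hb(t,\x)+\sqrt{\beta h}\,Z_1)$. The
covariance effect and the Euler residual are
\[
    c_h:=\Phi_{\alpha_0}-\Phi_1,
    \qquad
    r_h:=\Phi_1+\tfrac{\varepsilon h}2|b|^2-v .
\]
Let $\mathcal E_h$, $\mathcal G_h$, $\mathcal P_h$ be the sums
$N^{-1}\sum_{m<M}\E f(t_m,\mathbf X_m)$ for $f=(r_h)_+$, $(-c_h)_+$, $(c_h)_+$,
respectively. Let $\mathbf C_m$ follow the same recursion with the same $Z_m$,
but with $b(t_m,\cdot)$ replaced by an estimator $\widehat b_m$ built from $R$
contexts and $S$ candidates per context, drawn independently at each step. Write
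$\delta:=1/R+1/(RS)$ and $\|\x\|^2:=\sum_i\|x_i\|^2$.

\begin{cor}[One-rollout bound of Cheung and Qiu]
\label{cor:rollout}
Let Assumptions~\ref{ass:holder} and~\ref{ass:master} hold, let the one-step
quantities above be integrable along $(\mathbf X_m)$, and let $\mathcal R$ be
the right-hand side of \eqref{eq:main}. Then
\begin{equation}
\label{eq:rollout}
    \E\,G(\mu^N_{\mathbf X_M})-\cV_0
    \le\mathcal R+\mathcal E_h-\mathcal G_h+\mathcal P_h .
\end{equation}
Suppose also, as in their Assumption~C.1, that each $b(t_m,\cdot)$ is
$L_b$-Lipschitz, that $\x\mapsto G(\mu^N_\x)$ is Lipschitz, and that
$\E\|\widehat b_m(\x)-b(t_m,\x)\|^2\le C_{\rm MC}\,\delta\,(1+\|\x\|^2)$ for all
$m,\x,R,S$. Then $\max_m\E\|\mathbf C_m-\mathbf X_m\|^2\le C_{\rm stab}\delta$,
with $C_{\rm stab}$ independent of $R,S$, and
$\limsup_{\delta\to0}\E\,G(\mu^N_{\mathbf C_M})-\cV_0$ obeys the bound in
\eqref{eq:rollout}.
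\end{cor}

The deduction is in Appendix~\ref{app:nonmatched}.

\section{Conclusion}

The projection-first bound follows from two finite-dimensional facts. The
maximum principle lets us increase the particle number at a cost of
$L_{\varepsilon,K}/(2N)$, and one Gaussian ball accounts for all the other
terms. Solvability of the Master equation remains a hypothesis, as in the
original theorem, because it defines $L_{\varepsilon,K}$. It enters only through
\eqref{eq:two-sizes}.

\appendix

\section{Convergence analysis for matched covariance problems}

Besides \eqref{eq:chain}, we quote two textbook facts. First, if $\phi$ is
bounded and continuous, then
$u(t,\x)=\int\phi(\x+\sqrt{1-t}\,\y)\gamma_n(d\y)$ is bounded and classical,
and $\cA u=0$. Second, the empirical measures of an i.i.d.\ sample from
$\nu\in\cP_2(\bR^K)$ converge to $\nu$ in $\cW_2$ almost surely. This is the law
of large numbers: they converge weakly \citep[Theorem~11.4.1]{dudley2002real}
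and their second moments converge, which together is $\cW_2$ convergence
\citep[Theorem~6.9]{villani2009optimal}.

\subsection{A Gaussian small-ball bound}
\label{app:ball}

\begin{lem}[Restriction to a ball]
\label{lem:ball}
Let $B=-B\subset(\cH_K)^n$ be a Borel set with $\gamma_n(B)>0$. For every
$\z\in(\cH_K)^n$ and $\sigma\in(0,1]$,
\[
    a_n\le\sup_{\y\in\z+\sigma B}G(\mu^n_\y)
    +\frac{\varepsilon}{2n}|\z-\Pi_K\x_0|^2
    +\varepsilon K\log\frac1\sigma
    +\frac\varepsilon n\log\frac1{\gamma_n(B)} .
\]
\end{lem}

\begin{proof}
Put $\bxi=\z-\Pi_K\x_0$. Changing variables and averaging over $\pm\y$ gives
\begin{equation}
\label{eq:shift}
\begin{aligned}
    \gamma_n(\bxi+\sigma B)
    &=\sigma^{nK}e^{-|\bxi|^2/2}
      \int_B\cosh(\sigma\,\bxi\cdot\y)\,e^{(1-\sigma^2)|\y|^2/2}\,\gamma_n(d\y)\\
    &\ge\sigma^{nK}e^{-|\bxi|^2/2}\gamma_n(B).
\end{aligned}
\end{equation}
Restricting the integral in \eqref{eq:value} to $\bxi+\sigma B$ gives
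\[
    e^{-na_n/\varepsilon}\ge\gamma_n(\bxi+\sigma B)
    \exp\Bigl(-\frac n\varepsilon\sup_{\y\in\z+\sigma B}G(\mu^n_\y)\Bigr).
\]
Insert \eqref{eq:shift} and take logarithms.
\end{proof}

\subsection{Particle approximation by the maximum principle}

The next lemma is Tychonoff's maximum principle. We include the standard proof
\citep[Section~7.1]{john1982pde}.

\begin{lem}[Maximum principle]
\label{lem:max}
Let $f$ be classical, with $\cA f\ge0$, $f(1,\cdot)\le0$, and
$f\le e^{A(1+|\x|^2)}$ for some $A>0$. Then $f\le0$.
\end{lem}

\begin{proof}
Choose $\tau<1/(4A)$ with $1/\tau$ an integer. On $[1-\tau,1]\times\bR^d$, put
\[
    \theta=t-1+2\tau\in[\tau,2\tau],
    \qquad
    \psi=\theta^{-d/2}e^{|\x|^2/(2\theta)}+1-t .
\]
Then $\cA\psi=-1$ and $\psi\ge(2\tau)^{-d/2}e^{|\x|^2/(4\tau)}$. For $\eta>0$,
the function $g=f-\eta\psi$ therefore tends to $-\infty$ as $|\x|\to\infty$,
uniformly in $t$, and attains its maximum. At a maximum with $t<1$ we would have
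$\partial_tg\le0$ and $\Delta g\le0$, contradicting $\cA g\ge\eta$. So the
maximum is at $t=1$, and $g\le0$. Let $\eta\downarrow0$, and repeat on the
preceding intervals of length $\tau$.
\end{proof}

\begin{lem}[Approximate solutions]
\label{lem:compare}
Let $G$ be continuous. Let $w$ be classical with $w(1,\x)=nG(\mu^n_\x)$, and
suppose that $|\nabla w|\le C(1+|\x|)$ and $|\cF w|\le\ell$ for $t<1$, with
constants $C,\ell$. Then $|w-v_\varepsilon^{K,n}|\le\ell(1-t)$.
\end{lem}

\begin{proof}
Put $u=e^{-v_\varepsilon^{K,n}/\varepsilon}$, $U=e^{-w/\varepsilon}$, and
$c=\ell/\varepsilon$. By \eqref{eq:value}, $u$ is bounded and classical with
$\cA u=0$. By \eqref{eq:cole-hopf}, $|\cA U|\le cU$. The gradient bound and the
boundedness of $w(\cdot,0)$ give $U\le e^{A(1+|\x|^2)}$ for some $A$. Hence
Lemma~\ref{lem:max} applies to both
\[
    e^{-c(1-t)}U-u\qquad\text{and}\qquad u-e^{c(1-t)}U .
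\]
Thus $e^{-c(1-t)}\le u/U\le e^{c(1-t)}$, which is the claim.
\end{proof}

\subsection{Convergence at the quantitative level}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was noted after \eqref{eq:value}. Assumption~\ref{ass:holder}
makes $G$ continuous, so the last sentence of the theorem is
Lemma~\ref{lem:compare} with $\ell=0$.

\medskip\noindent\textbf{Step 1: increase the particle number.}
Let $w(t,\x)=nV(t,\mu^n_\x)$. By \eqref{eq:chain} and \eqref{eq:master},
\begin{equation}
\label{eq:residual}
    \cF w=\frac1{2n}\sum_{i=1}^n
    \Tr\bigl(Q_K\partial^2_{\mu\mu}V(t,\mu^n_\x)(x_i)(x_i)\bigr).
\end{equation}
So $|\cF w|\le L_{\varepsilon,K}/2$ by \eqref{eq:L}, and $\nabla w$ grows at
most linearly by \eqref{eq:growth}. Lemma~\ref{lem:compare} gives
$|a_n-V(0,\delta_{\Pi_Kx_0})|\le L_{\varepsilon,K}/(2n)$ for every $n$, and
\eqref{eq:two-sizes} follows.

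\medskip\noindent\textbf{Step 2: choose the ball.}
Put $\sigma=\varepsilon^{1/\alpha}$ and $s=(\sigma^2\Tr(Q)+\Dproj)^{1/2}$, so
that $0<s\le\kappa$. Let $\nu$ be the law of $\Pi_KX$, where $X\sim\mu^\star$.
By the law of large numbers, almost every i.i.d.\ sample $z_1,z_2,\dots$ from
$\nu$ satisfies, with $\z=(z_1,\dots,z_n)$,
\[
    \cW_2(\mu^n_\z,\nu)\to0,
    \qquad
    \tfrac1n|\z-\Pi_K\x_0|^2\to D^2_{CM,K}(\mu^\star).
\]
Fix one such sequence, and let $B=\{\y:\frac1n\sum_i\|y_i\|^2\le2\Tr(Q)\}$.
Markov's inequality gives $\gamma_n(B)\ge\frac12$. For $\y\in\z+\sigma B$, the
triangle inequality through $\mu^n_\z$ and $\nu$, followed by Cauchy--Schwarz,
gives
\[
    \cW_2(\mu^n_\y,\mu^\star)
    \le\sigma\sqrt{2\Tr(Q)}+\cW_2(\mu^n_\z,\nu)+\sqrt{\Dproj}
    \le\sqrt3\,s+\cW_2(\mu^n_\z,\nu).
\]
For large $n$ this is at most $2s$. Then
$M_2(\mu^n_\y)^{1/2}\le M_2(\mu^\star)^{1/2}+2s\le3\kappa$, and
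Assumption~\ref{ass:holder} yields
\[
    G(\mu^n_\y)-\cV_0
    \le L_G(1+2\kappa+10\kappa^2)(2s)^\alpha\le C_*s^\alpha .
\]
Lemma~\ref{lem:ball} now shows that
\[
    \limsup_{n\to\infty}a_n\le\cV_0+C_*s^\alpha
    +\frac\varepsilon2D^2_{CM,K}(\mu^\star)
    +\frac{\varepsilon K}\alpha\log\frac1\varepsilon .
\]
Letting $n\to\infty$ in \eqref{eq:two-sizes} proves \eqref{eq:main}.
\end{proof}

\subsection{Convergence at the qualitative level}
\label{app:qualitative}

\begin{proof}[Proof of Theorem~\ref{thm:qualitative}]
Fix $\eta>0$. By upper semicontinuity, there are $\mu\in\cP_2(\cH)$ and $r>0$
such that $G\le\cV_0+\eta$ within distance $3r$ of $\mu$. Let $X\sim\mu$, and
choose $J$ with $\E\|(I-\Pi_J)(X-x_0)\|^2\le r^2$. Let $\nu$ be the law of
$\Pi_J(X-x_0)$, and fix $\xi_1,\xi_2,\ldots\in\cH_J$ whose empirical measures
converge to $\nu$ in $\cW_2$. For $K\ge J$, put $\bxi=(\xi_1,\dots,\xi_N)$ and
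$\z=\Pi_K\x_0+\bxi$. Then $|\bxi|^2/N\le D$ for some $D$ independent of $K,N$,
and for all large $K$ and $N$,
\[
    \cW_2(\mu^N_\z,\mu)\le\cW_2(\mu^N_{\bxi},\nu)+\|(I-\Pi_K)x_0\|+r\le2r .
\]

Let $\zeta\sim\mathcal N(0,Q)$ and $p=\mathbb P(\|\zeta\|\le r)$. We have $p>0$,
because for large $k$ the independent events $\|\Pi_k\zeta\|\le r/2$ and
$\|(I-\Pi_k)\zeta\|\le r/2$ both have positive probability, the second by
Markov's inequality. Since $\|\Pi_K\zeta\|\le\|\zeta\|$, the set
$B=\{\y:\max_i\|y_i\|\le r\}$ has $\gamma_N(B)\ge p^N$ for every $K$.
Lemma~\ref{lem:ball} with $\sigma=1$ gives, for all large $K,N$ and all
$\varepsilon>0$,
\[
    \cV_0\le a_N\le\cV_0+\eta+\varepsilon\bigl(D/2+\log(1/p)\bigr).
\]
As $D$ and $p$ do not depend on $K,N,\varepsilon$, and $\eta$ is arbitrary, the
theorem follows.
\end{proof}

\section{Convergence analysis for nonmatched covariance problems}
\label{app:nonmatched}

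The telescoping and coupling below are those of
\citet[Appendix~C]{cheung2026scmo}. The only change is that we avoid a separate
moment estimate for the chain $(\mathbf C_m)$.

\begin{proof}[Proof of Corollary~\ref{cor:rollout}]
By the definitions of $c_h$ and $r_h$,
\[
    \E[v(t_{m+1},\mathbf X_{m+1})\mid\mathbf X_m]-v(t_m,\mathbf X_m)
    =\bigl(c_h+r_h-\tfrac{\varepsilon h}2|b|^2\bigr)(t_m,\mathbf X_m)
    \le\bigl(c_h+(r_h)_+\bigr)(t_m,\mathbf X_m).
\]
Take expectations, sum over $m$, and divide by $N$. Since
$v(1,\x)=NG(\mu^N_\x)$, Theorem~\ref{thm:main} gives \eqref{eq:rollout}.

Next put $\rho_m=(\E\|\mathbf C_m-\mathbf X_m\|^2)^{1/2}$,
$q=\sqrt{C_{\rm MC}\delta}\le\sqrt{2C_{\rm MC}}$, and
$\Lambda=1+\max_m(\E\|\mathbf X_m\|^2)^{1/2}$. The number $\Lambda$ does not
depend on $R,S$, and it is finite because each $b(t_m,\cdot)$ is Lipschitz.
Conditioning on $\mathbf C_m$ shows that
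$\widehat b_m(\mathbf C_m)-b(t_m,\mathbf C_m)$ has $L^2$ norm at most
$q(\Lambda+\rho_m)$. The execution noises cancel, so
\[
    \rho_{m+1}\le(1+hL_b)\rho_m+hq(\Lambda+\rho_m),\qquad\rho_0=0 .
\]
Hence $\rho_m\le q\Lambda\exp(L_b+\sqrt{2C_{\rm MC}})$ for all $m\le M$, which
is the mean-square estimate. The last assertion follows because
$\x\mapsto G(\mu^N_\x)$ is Lipschitz.
\end{proof}

\end{document}
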